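# On the size of linear relaxations for two-connected networks with bounded rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of a two-connected network in which every edge lies on a cycle of length at most $K$ is a set covering problem. Its constraints are the subset inequalities $x(S)\ge 1$ of Fortz and Labbé, who left the complexity of their separation open. We show that it is NP-complete. Nevertheless, for integer lengths, one linear program of size polynomial in $K$ and in the number $n$ of nodes implies all of them.

Our main result is that polynomial size does not suffice for the next step. Fix $p\ge2$ and $\varepsilon\in(0,1)$. There are instances with unit lengths, and $K$ growing with $n$, on which a relaxation needs size $n^{\Omega(\log n)}$ merely to imply $x(S)\ge 1+\varepsilon$ whenever $x(S)\ge p$ is valid. This is tight up to the constant in the exponent, and it also holds for Steiner arborescences. Hence the Bienstock–Zuckerberg theorem on inequalities of bounded pitch does not extend from explicit covering problems to those given by a compact flow formulation.

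## 1. Introduction

In the *Two-Connected Network with Bounded Rings (2CNBR) problem*, one selects a cheapest set of edges subject to two requirements:

1. the network spans all nodes and stays connected after the loss of any one of them;
2. every selected edge lies on a cycle of length at most $K$, called a *ring*.

The problem is due to Fortz, Labbé and Maffioli [10], and an edge-connected variant is treated by Fortz et al. [11]. Fortz and Labbé [9] formulate it as a set covering problem. Three of the classes they study are subset, cut and ring-cut inequalities, with right-hand sides 1, 2 and 3. They separate the first and the third heuristically, and leave open whether separation of the first is NP-complete. Behind this lies a broader question: which valid inequalities with a small right-hand side can be enforced, all at once, by a linear program of polynomial size?

For covering problems with explicitly listed constraints, the answer is all of them. Bienstock and Zuckerberg [3] construct, for each fixed $p$, a polynomial-size relaxation implying every valid inequality with nonnegative integer coefficients and right-hand side at most $p$. They deduce that Chvátal closures of fixed rank can be approximated to any fixed accuracy [4]. Network design problems have exponentially many covering constraints, so these theorems do not apply. The closest earlier result is the construction of Fiorini, Huynh and Weltge [7] from Boolean formulas, which gives size $n^{O(p\log n)}$ for 2CNBR with unit lengths.

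We show that this bound can be made polynomial for $p=1$, and for no larger $p$. The lower bound uses unit lengths and a ring bound that grows with $n$, and it needs no complexity assumption. For other covering problems, the covering constraints themselves are known to require large relaxations [8, 13]. Here they have a small one, and the obstruction appears in a single round of Chvátal cuts. We know of no earlier example of this.

Section 2 fixes the notation and records the quasi-polynomial upper bound. Section 3 gives a relaxation that implies all subset inequalities and has size polynomial in $n$ and $K$ for integer lengths. The lower bound is proved in Section 4, and is applied to Chvátal closures and Steiner arborescences in Section 5. The separation question of [9] is settled in the appendix.

## 2. Formulation and linear relaxations

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes and nonnegative integer lengths $d_e$, and let $K$ be a positive integer. For $F\subseteq E$, let $F_K$ be the set of edges that lie on a ring contained in $F$. We call $F$ *feasible* if $(V,F_K)$ is two-connected, and we assume that $E$ is feasible. As in [9], $\mathcal P_{G,K}$ is the convex hull of the incidence vectors of feasible sets.

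We write $x(S):=\sum_{e\in S}x_e$, and $\delta(W)$ for the set of edges with exactly one end in $W$. Logarithms are in base 2. For $S\subseteq E$, put
$$\tau(S):=\min\{|F\cap S| : F\text{ is feasible}\}.$$
Thus $x(S)\ge p$ is valid exactly when $\tau(S)\ge p$. The *subset inequalities* are
$$x(S)\ge1\qquad\text{for all } S \text{ with }\tau(S)\ge1. \tag{1}$$
The condition on $S$ says that $(G-S)_K$ is not two-connected.

**Definition 1 (Relaxation).** A *relaxation* is a polyhedron $Q\subseteq\mathbb R^E$ containing $\mathcal P_{G,K}$. Its *size* is the least number of inequalities in a linear system whose solution set projects onto $Q$. Additional variables and equations are not counted.

**Proposition 1.** *For every $p\ge1$ there is a relaxation of size $(nK)^{O(p\log n)}$ satisfying all valid inequalities $a^Tx\ge a_0$ with nonnegative integer coefficients and $a_0\le p$.*

*Proof.* Such an inequality has *pitch* at most $p$: any $p$ of its positive coefficients sum to at least $a_0$. By [7], a nonempty subset of $\{0,1\}^E$ defined by a monotone Boolean formula of size $\Phi\ge 2$ has a relaxation of size $|E|\,\Phi^{O(p)}$ satisfying all its valid inequalities of pitch at most $p$.

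The existence of a walk with at most $2^j$ edges and bounded length can be expressed recursively, by a disjunction over its middle node and the length of its first half. This gives a monotone formula of size $(nK)^{O(\log n)}$ for "$e\in F_K$". Substituting it into the analogous formulas for the connectivity of the graphs $(V,F_K)-z$ gives $\Phi=(nK)^{O(\log n)}$. $\square$

## 3. Subset inequalities

After a node $z$ is deleted, any two remaining nodes of a feasible network are joined by a chain of rings. Two difficulties arise in describing such a chain by flows. A closed walk may use an edge twice, and so need not be a ring. Moreover, consecutive rings may share edges, as two triangles with a common side do, and these edges must be counted only once. We begin with the first difficulty.

**Definition 2 (Ring digraph).** For $z\in V$, the *ring digraph* $\mathcal D_z$ has node set $V-z$. It has an arc $a=(u,v,\ell)$ from $u$ to $v$ for all distinct $u,v$ and all $\ell\in\{0,\dots,K\}$. With this arc we associate

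- the set $\Pi'_a$ of $u$–$v$ paths of length at most $\ell$ in $G-z$;
- the set $\Pi''_a$ of $u$–$v$ paths of length at most $K-\ell$ in $G$.

The polytope $\mathcal Y_a$ consists of all $y\in[0,1]^E$ with $y\ge y'+y''$ for some convex combinations $y'$ and $y''$ of incidence vectors of paths in $\Pi'_a$ and $\Pi''_a$, respectively.

**Lemma 1.** *Let $a=(u,v,\ell)$ be an arc of $\mathcal D_z$. If $u$ and $v$ lie in different components of $(G-S)_K-z$, then $y(S)\ge1$ for all $y\in\mathcal Y_a$.*

*Proof.* This is clear if all paths of $\Pi'_a$ meet $S$, or if all paths of $\Pi''_a$ do. Otherwise, choose $P'\in\Pi'_a$ and $P''\in\Pi''_a$ avoiding $S$. Since $P'$ avoids $z$, it has an edge $e$ that lies on no ring of $G-S$.

Consider one path from each family, both avoiding $S$. If exactly one of them contained $e$, their symmetric difference would contain a cycle through $e$ of length at most $K$, which is impossible. Comparing with $P'$, we see that every path of $\Pi''_a$ avoiding $S$ contains $e$. Comparing with $P''$, we see that the same holds for $\Pi'_a$. Hence $y(S)+y_e\ge2$, while $y_e\le1$. $\square$

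For a variable $\lambda\ge0$, the condition $y\in\lambda\mathcal Y_a$ can be written with $O(|E|K)$ inequalities by the usual layered construction (see Gouveia [15]). For each of the two families, take a node $(v',k)$ for every allowed node $v'$ and every $k$ from 0 to the length bound. An edge $e=\{v',v''\}$ gives arcs from $(v',k)$ to $(v'',k+d_e)$ and from $(v'',k)$ to $(v',k+d_e)$. Send a flow of value $\lambda$ from $(u,0)$ to the copies of $v$. Finally, require $y_e$ to be at most $\lambda$ and at least the total of the two flows on the copies of $e$. Flow decomposition shows that this is correct. It forces $y=0$ if $\lambda=0$, and $\lambda=0$ if $\mathcal Y_a$ is empty.

We turn to the second difficulty. For every $z$, fix a node $s_z\ne z$. For every $z$ and every $t\notin\{z,s_z\}$, introduce a separate set of nonnegative variables: $\lambda_a\in\mathbb R$ and $\alpha^a,\beta^a,\gamma^a\in\mathbb R^E$ for the arcs of $\mathcal D_z$, and $w^v\in\mathbb R^E$ for its nodes. Impose

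$$\lambda\text{ is a unit flow from } s_z \text{ to } t \text{ in }\mathcal D_z, \tag{2}$$

$$y^a:=\alpha^a+\beta^a+\gamma^a\in\lambda_a\mathcal Y_a\qquad\text{for all } a, \tag{3}$$

$$\sum_{a\text{ leaving }v}\alpha^a\le w^v,\qquad \sum_{a\text{ entering }v}\gamma^a\le w^v\qquad\text{for all } v, \tag{4}$$

$$\sum_a\beta^a+\sum_v w^v\le x. \tag{5}$$

The vector $w^v$ pays for the edges shared by the ring entering $v$ and the ring leaving it.

**Theorem 1.** *The vectors $x\in[0,1]^E$ for which all systems (2)–(5) have a solution form a relaxation of size $O(n^4|E|K^2)$. It satisfies all subset inequalities and all cut constraints $x(\delta(W))\ge2$, $\emptyset\ne W\ne V$.*

*Proof.* There are $O(n^2)$ systems, each with $O(n^2K)$ arcs, which gives the size. The rest of the proof has two steps.

*1. The incidence vector of every feasible set $F$ satisfies the constraints.*

Fix $z$ and $t$. Since $(V,F_K)-z$ is connected, there are rings $C_1,\dots,C_k$ in $F$ and nodes $s_z=v_0,v_1,\dots,v_k=t$, different from $z$, such that $C_i$ contains $v_{i-1}$ and $v_i$. Take $k$ minimum. Then the $v_i$ are distinct. Nonconsecutive rings have no common node other than $z$, and hence no common edge.

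One of the two $v_{i-1}$–$v_i$ paths in $C_i$ avoids $z$. Let $\ell_i$ be its length, and set $\lambda_{a_i}=1$ for $a_i=(v_{i-1},v_i,\ell_i)$. For $0<i<k$, let $w^{v_i}=\gamma^{a_i}=\alpha^{a_{i+1}}$ be the incidence vector of the edges common to $C_i$ and $C_{i+1}$. Let $\beta^{a_i}$ be the incidence vector of the remaining edges of $C_i$, and set all other variables to zero. Then $y^{a_i}$ is the incidence vector of $C_i$, and (2)–(5) hold.

*2. The constraints imply the stated inequalities.*

Let $W\subseteq V-z$ contain $s_z$ but not $t$. By (3)–(5),
$$x\ \ge\ \sum_{a\text{ leaving }W}\beta^a+\sum_{v\in W}w^v+\sum_{v\notin W}w^v\ \ge\ \sum_{a\text{ leaving }W}y^a. \tag{6}$$
By (2), the numbers $\lambda_a$ of the arcs leaving $W$ sum to at least 1.

If $\tau(S)\ge1$, then $(G-S)_K-z$ is disconnected for some $z$. Let $W$ be the component of $s_z$, and choose $t$ in another component. Lemma 1 and (6) give $x(S)\ge1$.

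For a cut $\delta(W)$, choose $z$ so that both sides keep a node when $z$ is deleted. We may assume $s_z\in W$. Every arc $a$ leaving $W-z$ has $y^a(\delta(W))\ge2\lambda_a$, so (6) gives $x(\delta(W))\ge2$. $\square$

## 4. Inequalities with larger right-hand sides

Theorem 1 certifies $x(S)\ge1$ whenever every feasible network has an edge in $S$. We now show that, in the worst case, no relaxation of polynomial size certifies appreciably more, even when every feasible network has $p$ edges in $S$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every integer $p\ge2$ and every $\varepsilon\in(0,1)$, there are instances with unit lengths, $K\le n$ and arbitrarily large $n$, such that every relaxation satisfying*
$$x(S)\ge1+\varepsilon\qquad\text{for all } S\text{ with }\tau(S)\ge p \tag{7}$$
*has size at least $n^{c\log n/p^2}$.*

We first define a function $f$, and show that no lower bound on $f$ appreciably larger than 1 can be certified by inspecting few variables at a time. We then transfer this to arbitrary linear programs, and finally realize the values of $f$ as numbers $|F\cap S|$.

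### 4.1. A cost function

The function describes a long path, the *spine*, ending at a root. Each terminal is attached either to the spine or to an expensive *relay*.

Let $h$ be a positive integer, $\Omega:=\{0,1\}^h$ and $R:=2^h$. Let $T$ be the set of binary strings of length at most $h$, listed in lexicographic order with each string before its extensions. Write $v^+$ for the successor of $v$. Every string counts as a prefix of itself. The variables are

- a *colour* $c_v\in T\cup\{\bot\}$ for each spine position $v\in T$;
- an *address* $a_\sigma\in T\cup\{1,\dots,R\}$ for each tuple $\sigma\in\Omega^{p-1}$;
- a *mark* $b_j\in\{0,1\}$ for each relay $j\in\{1,\dots,R\}$.

The last position is followed by the root, whose colour is always $\bot$. For two colours, put
$$\kappa(c,c'):=\begin{cases}0&\text{if } c=\bot,\text{ or } c,c'\in T\text{ and } c\text{ is a prefix of } c',\\ 1&\text{if } c\in T\text{ and } c'=\bot,\\ p&\text{otherwise.}\end{cases}$$

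A colour *serves* $\sigma$ if it belongs to $T$ and is a prefix of no string of $\sigma$. Put $\pi_\sigma:=0$ if $a_\sigma$ is a position whose colour serves $\sigma$, or a relay with mark 1. Put $\pi_\sigma:=p$ otherwise. Finally, let
$$f:=\sum_{v\in T}\kappa(c_v,c_{v^+})+\sum_\sigma\pi_\sigma+p\sum_j b_j. \tag{8}$$
Splitting $\pi_\sigma$ according to the value of $a_\sigma$ shows that $f$ is a sum of functions of at most two variables. If $N$ is the number of variables, then $0\le f\le pN$.

We shall evaluate $f$ on the following assignments. Let $\Lambda\in\{0,1,*\}^h$. A string $v\in T$ is *alive* if $\Lambda_k\in\{v_k,*\}$ for all $k\le|v|$. Otherwise it is *dead*, and $m(v)$ is the first index at which this fails. Given $\Lambda$, a set $\Gamma$ of relays and a relay $j\in\Gamma$, define the assignment $z(\Lambda,j,\Gamma)$ by three rules.

1. If $v$ is alive, then $c_v=v$. If $v$ is dead and $m=m(v)$, then $c_v=v_1\cdots v_{m-1}$ when $v_m=0$, and $c_v=\bot$ when $v_m=1$.
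2. If $\sigma$ contains an alive string, then $a_\sigma=j$. Otherwise, take the first string $v$ of $\sigma$ with largest $m=m(v)$, and put $a_\sigma=v_1\cdots v_{m-1}(1-v_m)$.
3. The relays with mark 1 are those of $\Gamma$.

**Lemma 2.** *We have $f(z(\Lambda,j,\Gamma))\le2pR$. If $\Lambda\in\Omega$, then $f(z(\Lambda,j,\Gamma))=1+p|\Gamma|$.*

*Proof.* A position used as an address in rule 2 is alive, so it equals its own colour. A string of $\sigma$ extending it would have a larger value of $m$. This colour therefore serves $\sigma$. Since also $j\in\Gamma$, all the $\pi_\sigma$ vanish.

We claim that $\kappa(c_v,c_{v^+})=0$ unless $v$ is an alive string of length $h$. Suppose first that $|v|<h$, so $v^+=v0$. If $v$ is alive, then $c_{v^+}$ is $v$ or $v0$. If $v$ is dead, the two colours are equal.

Suppose next that $v$ has length $h$, is dead, and has $c_v\ne\bot$. Then $v_{m(v)}=0$. Write $v=u01\cdots1$, so that $v^+=u1$ and $m(v)\le|u|+1$. If $m(v)\le|u|$, the two colours are equal. Otherwise $c_v=u$ and $c_{v^+}=u1$. This proves the claim, and hence $f\le p2^h+pR$.

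If $\Lambda\in\Omega$, it is the only alive string of length $h$. Its successor has colour $\bot$, so the first sum in (8) equals 1. $\square$

### 4.2. Certificates on few variables

A *conjunction* is the indicator function of a set of conditions "variable = value" on distinct variables. A function is *$D$-certified* if it is a nonnegative combination of conjunctions with at most $D$ conditions each.

The next lemma is the heart of the proof. Comparing inputs with few and with many witnesses is an idea used by Göös, Jain and Watson [13]. Here it takes the following form. Consider a conjunction that sees both a marked relay and the alive string of length $h$. When there are many of each, its probability grows roughly like the product of their numbers, whereas $f$ grows only like their sum.

**Lemma 3.** *If $D\le h/(10p)$ and $f-\theta$ is $D$-certified, then $\theta\le1+2ph^2(4/5)^h$.*

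*Proof.* Choose $i\in\Omega$ and distinct relays $j,j'$ uniformly. Let $\mu_1$ be the distribution of $z(i,j,\{j\})$, and $\mu_2$ that of $z(i,j,\{j,j'\})$.

Obtain $\Lambda$ from $i$ by replacing each coordinate by $*$ with probability $1/2$. Let $\Gamma$ contain $j$, and each other relay with probability $1/2$. All these choices are independent. Let $\nu$ be the distribution of $z(\Lambda,j,\Gamma)$.

We prove that every conjunction $J$ with at most $D$ conditions satisfies
$$\mu_2(J)\le2\mu_1(J)+\frac{h^2(4/5)^h}{R}\,\nu(J). \tag{9}$$
This suffices. We may assume $\theta\ge0$. Applying (9) to every term of a certificate and using Lemma 2 then gives
$$1+2p-\theta\le2(1+p-\theta)+2ph^2(4/5)^h,$$
which is the assertion.

*1. Dependence on $j$ and $\Lambda$.*

Let $J_0$ consist of the conditions of $J$ on colours and addresses. Its value depends only on $(\Lambda,j)$. Let $U$ consist of the strings $v$ for which $c_v$ occurs in $J$, and the strings of the tuples $\sigma$ for which $a_\sigma$ occurs in $J$. Then $|U|\le pD$. We use two facts.

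(a) If $i\in\Omega\setminus U$, then $J_0(i,j)$ does not depend on $j$. Indeed, no tuple occurring in $J$ contains an alive string.

(b) For each $i\in\Omega$ there is a set $I_i$ of at most $pD$ coordinates such that $J_0(\Lambda,j)=J_0(i,j)$ whenever $\Lambda$ arises from $i$ by placing stars outside $I_i$. To obtain $I_i$, take for every string of $U$ its first disagreement with $i$, if there is one. Stars elsewhere change neither the status of that string nor its value of $m$.

*2. Reduction to two exceptional events.*

Suppose that $J$ holds at $z(i,j,\{j,j'\})$. If $J$ does not require $b_{j'}=1$, it also holds at $z(i,j,\{j\})$. If $J$ does not require $b_j=1$ and $i\notin U$, then by (a) it holds at $z(i,j',\{j'\})$. Both assignments have distribution $\mu_1$. Consequently
$$\mu_2(J)\le2\mu_1(J)+\Pr[\mathcal E_1]+\Pr[\mathcal E_2],$$
where both events require that $J$ holds at $z(i,j,\{j,j'\})$, and in addition

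- in $\mathcal E_1$, we have $i\in U$ and $J$ requires $b_{j'}=1$;
- in $\mathcal E_2$, we have $i\notin U$ and $J$ requires $b_j=b_{j'}=1$.

*3. The event $\mathcal E_1$.*

For $i\in U\cap\Omega$, let $\rho_i$ be the fraction of relays $j$ such that $J_0(i,j)=1$ and $J$ does not require $b_j=0$. Then
$$\Pr[\mathcal E_1]\le\sum_{i\in U\cap\Omega}2^{-h}\rho_i\,\frac{D}{R-1}.$$
Fix such an $i$. The random $\Lambda$ equals $i$ on $I_i$, and equals $i$ or $*$ at each other coordinate, with probability $3^{-|I_i|}(3/4)^h$. For each relay $j$ counted by $\rho_i$, the conditions of $J$ on marks hold with probability at least $2^{-D}$. By (b),
$$\nu(J)\ge3^{-pD}(3/4)^h\,\rho_i\,2^{-D}.$$
Therefore
$$\Pr[\mathcal E_1]\le\frac{pD^2\,6^{pD}(2/3)^h}{R-1}\,\nu(J).$$

*4. The event $\mathcal E_2$.*

Let $\rho$ be the probability that $i\notin U$ and $J_0(i,j)=1$. By (a), this event depends only on $i$, so $\Pr[\mathcal E_2]\le\rho D^2/(R(R-1))$.

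Given $i$, the stars avoid $I_i$ with probability at least $2^{-pD}$. For at least half of the relays $j$, the conjunction does not require $b_j=0$. Hence $\nu(J)\ge\rho\,2^{-pD-D-1}$. Since $1/R\le(2/3)^h$, we obtain
$$\Pr[\mathcal E_2]\le\frac{2D^2\,6^{pD}(2/3)^h}{R-1}\,\nu(J).$$

Now $pD\le h/10$, $6^{1/10}\cdot 2/3<4/5$ and $(p+2)D^2/(R-1)\le h^2/R$. This proves (9). $\square$

### 4.3. From conjunctions to rectangles

The passage from certificates on few variables to general linear programs originates with Chan et al. [6]. We need the quantitative method of Göös et al. [14] and Kothari, Meka and Raghavendra [17], for variables with more than two values. Lemmas 4 and 5 adapt their argument, and we give the proofs in full.

Let $q$ be a prime and suppose $L:=Nq\ge4$. Let $X:=\mathbb F_q^k$ have cardinality $M\ge L^{100}$. Define $g:X\times X\to\mathbb F_q$ by
$$g(u,v):=u_1+u_2v_2+\dots+u_kv_k.$$
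For $\xi,\eta\in X^N$, let $g(\xi,\eta)\in\mathbb F_q^N$ be obtained componentwise. It is uniformly distributed when $(\xi,\eta)$ is. Measures and expectations below are uniform.

A *rectangle* is a set $A\times B$ with $A,B\subseteq X^N$. A side $A$ is *dense outside* $I\subseteq\{1,\dots,N\}$ if, for every index set $Y$ disjoint from $I$, no value of $\xi_Y$ is taken by more than a fraction $M^{-0.8|Y|}$ of $A$. Fix an integer $t\ge1$. A rectangle is *regular* if, for some $I$ with $|I|\le t$, both sides are constant on $I$ and dense outside $I$.

**Lemma 4.** *Every rectangle can be partitioned into regular rectangles and a remainder of measure at most $(4M^{-0.1})^{t+1}$.*

*Proof.* We maintain a partition into rectangles $A\times B$, each with a set $I$ on which both sides are constant. Initially $I=\emptyset$. Define the density and the potential of such a rectangle by
$$\Delta:=|A||B|M^{-2(N-|I|)}\le1,\qquad \Phi:=M^{0.1|I|}\Delta^{-1/2}.$$

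If $|I|\le t$ and a side, say $A$, is not dense, we split as follows. While the remaining part of $A$ is nonempty and not dense, remove from it the piece $A_i$ defined by a violating set $Y_i$ and a violating value. A nonempty dense remainder is the last piece, with $Y_i=\emptyset$. Then divide each $A_i\times B$ according to the value of $\eta_{Y_i}$, and add $Y_i$ to $I$.

Let $r_i$ be the fraction of $A$ remaining just before $A_i$ is removed. Then $|A_i|\ge r_iM^{-0.8|Y_i|}|A|$. A new rectangle that uses a fraction $\beta$ of $B$ therefore has potential at most
$$\Phi\cdot r_i^{-1/2}\,(\beta M^{|Y_i|})^{-1/2}.$$
Average this over a random point of $A\times B$. Given $i$, the mean of $(\beta M^{|Y_i|})^{-1}$ is at most 1, and so is the mean of its square root. The mean of $r_i^{-1/2}$ is at most $\int_0^1r^{-1/2}\,dr=2$. Thus a split at most doubles the mean potential.

Two consecutive splits that do not enlarge $I$ leave both sides dense. After at most $2t+2$ rounds, every rectangle is therefore regular or has $|I|>t$. In the latter case its potential is at least $M^{0.1(t+1)}$. If the original rectangle has measure $\Delta_0$, Markov's inequality bounds the total measure of these rectangles by $\Delta_0\cdot4^{t+1}\Delta_0^{-1/2}M^{-0.1(t+1)}$. $\square$

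**Lemma 5.** *Let $f:\mathbb F_q^N\to\mathbb R$ be a sum of functions of at most two variables, and suppose that $f-\theta$ is not $2t$-certified. Then there is $\varphi:\mathbb F_q^N\to\mathbb R$ with $\mathbb E\varphi=1$ and $\mathbb E[\varphi f]<\theta$ such that every rectangle satisfies*
$$\mathbb E\big[\varphi(g(\xi,\eta))\,\mathbf 1_{A\times B}(\xi,\eta)\big]\ge-M^{-t/20}. \tag{10}$$

*Proof.* *1. Choice of $\varphi$.*

By Farkas' lemma, some $\varphi$ has $\mathbb E[\varphi(f-\theta)]<0$ and $\mathbb E[\varphi J]\ge0$ for all conjunctions $J$ with at most $2t$ conditions. The span of these conjunctions contains $f$, so we may project $\varphi$ orthogonally onto it. This is also the span of the additive characters $\chi$ whose support has size $|\chi|\le2t$.

The conjunctions on a fixed set of variables sum to 1. Hence $\mathbb E\varphi=0$ would force $\mathbb E[\varphi J]=0$ for all these $J$, which is impossible. We normalize so that $\mathbb E\varphi=1$. Expanding a character into conjunctions gives
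$$|\mathbb E[\varphi J\chi]|\le\mathbb E[\varphi J] \tag{11}$$
whenever $J$ and $\chi$ together involve at most $2t$ variables. In particular, all Fourier coefficients of $\varphi$ have modulus at most 1, and $|\varphi|\le(1+N(q-1))^{2t}\le L^{2t}$.

*2. Regular rectangles.*

Let $(\xi,\eta)$ be uniform in a regular rectangle with index set $I$, and put $z=g(\xi,\eta)$. Then $z_I$ is constant. Let $J$ be the conjunction specifying it.

For a nontrivial character $\psi$ of $\mathbb F_q$, the matrix $(\psi(g(u,v)))_{u,v\in X}$ is the tensor product of a rank-one matrix of norm $q$ and $k-1$ Fourier matrices of norm $\sqrt q$. Its spectral norm is thus $\sqrt{qM}$.

Let $\chi$ have support $Y$ disjoint from $I$. By density, the probability vectors of $\xi_Y$ and $\eta_Y$ have Euclidean norm at most $M^{-0.4|Y|}$. Since $\xi$ and $\eta$ are independent, the mean of $\chi(z)$ has modulus at most
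$$M^{-0.8|Y|}(qM)^{|Y|/2}\le M^{-|Y|/4}.$$

The density of $z$ with respect to the uniform measure is therefore $q^{|I|}J\sum_\chi\omega_\chi\chi$. The sum runs over the characters supported outside $I$, with $\omega_1=1$ and $|\omega_\chi|\le M^{-|\chi|/4}$. So the mean of $\varphi(z)$ on the rectangle is
$$q^{|I|}\sum_\chi\omega_\chi\,\mathbb E[\varphi J\chi].$$
At most $L^j$ characters have $|\chi|=j$, and $LM^{-1/4}\le1/2$. By (11), the term of the trivial character is at least the sum of the moduli of the terms with $1\le|\chi|\le t$. For the other terms we use $q^{|I|}|\mathbb E[\varphi J\chi]|\le L^{2t}$. The mean is thus at least $-2L^{2t}(LM^{-1/4})^{t+1}$.

*3. Arbitrary rectangles.*

By Lemma 4, the left side of (10) is at least
$$-2L^{2t}(LM^{-1/4})^{t+1}-L^{2t}(4M^{-0.1})^{t+1}.$$
Since $4\le L\le M^{0.01}$, this is at least $-M^{-t/20}$. $\square$

### 4.4. Construction of the networks

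We return to the function (8). Choose a prime $q$ with $3\cdot2^h\le q\le6\cdot2^h$. For each variable, fix a surjection from $\mathbb F_q$ onto its domain, through which field elements are read as values of that variable. This makes $f$ a function on $\mathbb F_q^N$. Lemma 3 remains true, because a certificate can be restricted to one preimage of each value. Let $M=|X|$ be the least power of $q$ with $M\ge L^{100}$.

We first build an acyclic digraph, whose spine is the layered graph of Karchmer and Wigderson [16]. It has a root $r$ and, for every $u\in X$, *spine nodes* $(v,u)$, *relay nodes* $(j,u)$ and *terminals* $(\sigma,u)$. Its arcs go

- from each spine node of position $v$ to each spine node of position $v^+$;
- from the spine nodes of the last position, and from all relay nodes, to $r$;
- from every terminal to every spine node and every relay node.

An arc set is *connecting* if it contains a path from every terminal to $r$.

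Each $\xi\in X^N$ defines a connecting set $\mathcal A_\xi$. It consists of the path through the nodes $(v,\xi_v)$ to $r$, the arcs from all nodes $(j,\xi_j)$ to $r$, and one arc from each terminal. The arc from $(\sigma,u)$ goes to $(a,\xi_a)$, where $a$ is $g(\xi_\sigma,u)$ read as an address.

Each $\eta\in X^N$ defines arc weights $w_\eta$. Give $(v,u)$ the colour $g(u,\eta_v)$, give $r$ the colour $\bot$, and give $(j,u)$ the mark $g(u,\eta_j)$. The weights are as follows.

- An arc leaving a spine node has weight $\kappa(c,c')$, where $c$ and $c'$ are the colours of its tail and head.
- An arc leaving a relay node has weight $p$ times the mark of that node.
- An arc leaving $(\sigma,\eta_\sigma)$ has weight 0 if its head has mark 1 or a colour serving $\sigma$, and weight $p$ otherwise.
- Arcs leaving the other terminals have weight 0.

Comparing term by term with (8), we find
$$w_\eta(\mathcal A_\xi)=f(g(\xi,\eta)). \tag{12}$$

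**Lemma 6.** *Every connecting set $\mathcal A$ satisfies $w_\eta(\mathcal A)\ge p$.*

*Proof.* Otherwise $\mathcal A$ has no arc of weight $p$ and at most $p-1$ arcs of weight 1. Choose $\sigma\in\Omega^{p-1}$ so that the colour of the tail of each of these arcs is a prefix of some string of $\sigma$.

Consider a path in $\mathcal A$ from $(\sigma,\eta_\sigma)$ to $r$. It uses no relay node, since one of its two arcs would then have weight $p$. So it enters the spine at a colour serving $\sigma$. Until it first reaches the colour $\bot$, each colour extends the previous one, and hence still serves $\sigma$. The first arc entering the colour $\bot$ has weight 1, and the colour of its tail serves $\sigma$. This contradicts the choice of $\sigma$. $\square$

We now turn the digraph into an instance of 2CNBR with unit lengths. Put $H:=p(|T|+1)$ and $K:=2H+1$. Give the terminals height $H$, the spine nodes of the $i$-th position height $H-pi$, the relay nodes height $p$, and the root height 0. The graph $G$ has three parts.

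1. The *core* is obtained by replacing each arc by a path whose length is the difference of the heights of its ends. This length is at least $p$. The inner nodes receive the intermediate heights.
2. Each terminal is joined to $r$ by a new *return path* with $H+1$ edges.
3. Two new adjacent nodes $o,o'$ are added. Every core node is joined to each of them by a new *hub path* with $H$ edges.

For an arc set $\mathcal A$, let $F(\mathcal A)$ consist of the paths replacing its arcs and all edges outside the core.

**Lemma 7.** *If $\mathcal A$ is connecting, then $F(\mathcal A)$ is feasible. Conversely, if $F$ is feasible, the arcs whose paths are contained in $F$ form a connecting set.*

*Proof.* The two hub paths of a core node form a ring with the edge $\{o,o'\}$. The union of these rings is two-connected, and contains all nodes except the inner nodes of return paths. If $\mathcal A$ is connecting, each return path forms a ring with a core path of length $H$. Adding the return paths as ears shows that $F(\mathcal A)$ is feasible.

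Conversely, let $F$ be feasible. An inner node of a return path lies on a ring in $F$. This ring consists of the whole return path and a path with at most $H$ edges from its terminal to $r$. The latter path cannot leave the core, since it would then contain a return path or two hub paths. It must therefore lose one unit of height at each step, so it follows a directed path of the digraph. $\square$

*Proof of Theorem 2.* For each $\eta$, form $S_\eta$ by choosing $w_\eta(a)$ edges on the path of each arc $a$. Lemmas 6 and 7 give $\tau(S_\eta)\ge p$. Lemma 7 and (12) show that $F(\mathcal A_\xi)$ is feasible and has exactly $f(g(\xi,\eta))$ edges in $S_\eta$.

Let $Q$ be a relaxation of size $s$ satisfying (7). We use the factorization argument of Yannakakis [20] in the form of [5], followed by the hyperplane bound used in [18]. By Farkas' lemma, on the extended system of $Q$ the function $x(S_\eta)-1-\varepsilon$ is a nonnegative combination of the $s$ slacks and the constant 1. Evaluate this identity at a fixed extension of the incidence vector of each $F(\mathcal A_\xi)$. We find that
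$$\Psi(\xi,\eta):=f(g(\xi,\eta))-1-\varepsilon$$
is a sum of $s+1$ nonnegative matrices of rank at most one. Their entries are at most $pN$. Thresholding the two factors shows that each of them is $pN$ times a convex combination of indicators of rectangles, possibly empty.

Put $t:=\lfloor h/(20p)\rfloor$ and $\theta:=1+\varepsilon/2$. For large $h$, Lemma 3 shows that $f-\theta$ is not $2t$-certified. With $\varphi$ from Lemma 5,
$$-\frac\varepsilon2>\mathbb E\big[\varphi(g(\xi,\eta))\,\Psi(\xi,\eta)\big]\ge-(s+1)\,pN\,M^{-t/20}.$$
Since $N\le M^{0.01}$, this gives $s\ge M^{t/21}$ for large $h$.

The graph has $O(H^2N^2M^2)$ nodes, so $M\le n\le M^3$ for large $h$. It contains a cycle with $K$ edges, so $K\le n$. Moreover, $L\le2^{ph+5}$ and $M\le L^{101}$. For large $h$ we thus have $\log n\le400ph$ and $t\ge h/(21p)$. Hence $s\ge n^{t/63}\ge n^{c\log n/p^2}$ with $c=10^{-6}$. $\square$

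With unit lengths we may always assume $K\le n$. Proposition 1 and Theorems 1 and 2 therefore combine as follows.

**Corollary 1.** *For unit lengths, consider the least size of a relaxation satisfying all valid inequalities $a^Tx\ge a_0$ with nonnegative integer coefficients and $a_0\le p$. For $p=1$ it is polynomial in $n$. For each fixed $p\ge2$ it is $n^{O(\log n)}$ on all instances, and $n^{\Omega(\log n)}$ on an infinite family.*

## 5. Chvátal closures and Steiner arborescences

In the Steiner arborescence problem, one seeks a cheapest connecting set in a digraph with terminals and a root. Its covering formulation has one constraint for each directed cut separating a terminal from the root. The linear relaxation of this formulation has polynomial size, since it is the projection of the flow formulation of Wong [19]. We apply Definition 1 to the convex hull of the connecting sets.

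**Corollary 2.** *Let $\varepsilon\in(0,1)$. For 2CNBR with unit lengths, and for Steiner arborescences in acyclic digraphs, there is an infinite family of instances with the following property. Every relaxation of size less than $n^{c\log n/4}$ contains a point with $x(S)<1+\varepsilon$, for some $S$ such that $x(S)\ge2$ holds on the first Chvátal closure of the covering formulation.*

*Proof.* Take $p=2$. For arborescences, use the core with all edges directed downwards, and let $n$ be its number of nodes. The proof of Theorem 2 applies with the same matrix $\Psi$.

In both problems, every feasible set has at least two elements in $S=S_\eta$. For each $e\in S$, the covering constraints and nonnegativity therefore imply $x(S\setminus\{e\})\ge1$. Adding these inequalities and dividing by $|S|-1$ gives $x(S)\ge|S|/(|S|-1)$. As in Balas and Ng [2], one rounding yields $x(S)\ge2$. $\square$

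For explicit covering problems, a relaxation of polynomial size approximates the first closure within any fixed factor greater than 1 [4]. Corollary 2 shows that a compact flow formulation does not even guarantee a fixed factor below 2.

## 6. Conclusion

Subset inequalities are hard to separate, but a relaxation of polynomial size implies them all when the lengths are integers and $K$ is polynomially bounded. For unit lengths and any fixed right-hand side greater than 1, quasi-polynomial size is sufficient and, in the worst case, necessary.

The relaxation of Theorem 1 is too large for direct computational use, and it is only pseudo-polynomial when lengths are given in binary. Theorem 2 concerns the size of linear programs, not running time, and its instances have a growing ring bound. We do not know whether polynomial size suffices for unit lengths when both $K$ and $p$ are fixed.

## A. Complexity of the separation of subset inequalities

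**Problem 1 (SUBSET-SEP).** Given an instance of 2CNBR and a rational vector $x\in[0,1]^E$, is there a set $S$ with $x(S)<1$ such that $(G-S)_K$ is not two-connected?

Vertex cover is also the source of known hardness results for length-bounded cuts [1]. The reduction below covers every ring bound, including $K=3$.

**Theorem 3.** *For every fixed $K\ge3$, SUBSET-SEP is NP-complete, even with unit lengths.*

*Proof.* The set $S$ is a certificate, so the problem is in NP. We reduce from vertex cover [12]: given a graph $(U,A)$ with $A\ne\emptyset$ and a positive integer $k$, is there a set of at most $k$ nodes meeting all edges?

Replace each edge of $A$ by a path with $K-2$ edges, and list the nodes of the resulting graph as $u_0,\dots,u_r$. Add a *strip* with nodes $0,1,\dots,2Kr$, in which two nodes are adjacent when they differ by 1 or 2, and identify node $2Ki$ with $u_i$. The strip is two-connected, and each of its edges lies on a triangle. Finally, add a node $o$ adjacent to all nodes of $U$. Put $x_e=1/(k+1)$ on the edges at $o$, and $x_e=1$ elsewhere.

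We have $x(S)<1$ exactly when $S=\{\{o,u\}:u\in U'\}$ for some $U'\subseteq U$ with $|U'|\le k$. For such a set $S$, the strip is contained in $(G-S)_K$ and spans all nodes except $o$. Thus $(G-S)_K$ is two-connected if and only if $o$ lies on a ring of $G-S$.

A path in the strip between distinct nodes $u_i$ has at least $K$ edges. The rings through $o$ therefore consist precisely of two edges at $o$ and one subdivided edge of $A$. In particular, $G$ is feasible. No such ring survives in $G-S$ if and only if $U'$ is a vertex cover. $\square$
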